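\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mthm}{Main theorem: Consecutive eigenvalues of a Gaussian mixture}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{On the widest spectral gap of a Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Clustering with a similarity matrix relies on a gap in its spectrum. We ask how wide a gap a Gaussian mixture can produce. For the Gaussian kernel operator we bound every ratio of consecutive eigenvalues through the covariances of the components, with no condition on their number, weights or separation. For univariate or spherical components, no gap of the mixture is wider than the first gap of its narrowest component, and equality at a single index forces the mixture to be one Gaussian. Near equality at index $k$ forces the means seen by the leading eigenfunctions to gather at $k$ points, with a constant that is optimal on the line. We also compare the whole spectrum with that of one Gaussian, and prove a reverse inequality on the line.
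\end{abstract}

\maketitle
\tableofcontents

A similarity matrix reduces the dimension of a data set when a few of its eigenvalues dominate the others. If the eigenvalues are $\lambda_0\ge\lambda_1\ge\dots$, then $t$ applications of the matrix damp everything outside the $k$ leading directions by the relative factor $(\lambda_k/\lambda_{k-1})^t$. Gaidashev, Pihlstr\"om and Ryner \cite{GPR} base a clustering algorithm on this mechanism, and look for Gaussian mixtures for which $\lambda_1/\lambda_0$ is small.

For one univariate Gaussian and the Gaussian kernel, the spectrum is a geometric progression \cite{Zhu}, \cite{Shi1}. Mixtures have been treated as perturbations of their components. The top eigenvalue is estimated in \cite{Shi2}, the second one in \cite{GPR}, and the leading eigenspace of the normalized operator in \cite{SWY}. These estimates are useful when the components overlap little, or when one of them carries most of the mass, and they concern the top of the spectrum.

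We ask the opposite question: \emph{how small can $\lambda_k/\lambda_{k-1}$ be made by a choice of weights and means?} Overlapping components interact, and interaction pushes eigenvalues apart. One might therefore hope that some mixture has a gap wider than any gap of its components. Our main result (Section \ref{sec:main}) rules this out on the line, and gives a bound in every dimension. For $P=\sum_g\pi_gN(\mu_g,\sigma_g^2)$ and bandwidth $\omega$ it reads
\[
\frac{(\lambda_{k-1}-\lambda_k)^2}{\lambda_{k-1}\lambda_k}\le\sum_g w_g\,\frac{\omega^2}{\sigma_g^2}\qquad\text{for every }k\ge1 .
\]
Here $w_g$ is the share of the $g$-th component in the $k$ leading eigenfunctions, and $\omega^2/\sigma_g^2$ is exactly the value of the left side for that component alone. Section \ref{sec:clusters} describes the mixtures whose gap is nearly extremal. Section \ref{sec:top} compares all the ratios $\lambda_k/\lambda_0$ with those of one Gaussian, multiplicities included, and Section \ref{sec:line} gives a two-sided estimate on the line.

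Spectral comparisons with a Gaussian model are familiar from convexity theory. See \cite{BL} for the first gap of a Schr\"odinger operator, \cite{Hel} for the first gap of a transfer operator, \cite{Mil} and \cite{KP} for all eigenvalues of a diffusion operator, and \cite{BJ} for consecutive eigenvalues of a diffusion on the line. These results concern differential operators or the first gap. We know of no earlier bound on all the gaps of the kernel operator of a mixture that is uniform in the weights and means.

\section{Preliminaries}

\subsection{Kernel operator}
Let $P$ be a distribution on $\RR^d$ with a positive density and a finite second moment. Set
\[
K(x,z)=e^{-\|x-z\|^2/2\omega^2},\qquad K_Pf(x)=\int K(x,z)f(z)\,dP(z).
\]
The operator $K_P$ is compact and self-adjoint on the real space $L^2_P$, whose norm we denote by $\|\cdot\|_P$. It is positive and injective, because the Fourier transform of a Gaussian is positive. It therefore has eigenvalues $\lambda_0\ge\lambda_1\ge\dots>0$ and an orthonormal basis of eigenfunctions $\phi_0,\phi_1,\dots$. Each $\phi_i=\lambda_i^{-1}K_P\phi_i$ is bounded, has bounded derivatives, and is real analytic. In particular, it vanishes only on a null set.

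A rescaling of $\RR^d$ reduces every statement below to the case $\omega=1$. \emph{In all proofs we take $\omega=1$.}

\subsection{Reproducing kernel space}
Let $H$ be the reproducing kernel space of $K$, and let $K_x=K(x,\cdot)$. For $f\in H$ we have $\sup|f|\le\|f\|_H$. For any distribution $P$, the operator $T_P=\int K_x\otimes K_x\,dP(x)$ on $H$ has the same non-zero eigenvalues as $K_P$, with the same eigenfunctions. Its quadratic form is $\|f\|_P^2$. Hence
\begin{equation}\label{minmax}
\lambda_k=\max_{\substack{L\subset H\\ \dim L=k+1}}\ \min_{0\ne f\in L}\frac{\|f\|_P^2}{\|f\|_H^2},\qquad
\langle\phi_i,\phi_j\rangle_H=\frac{\delta_{ij}}{\lambda_i}.
\end{equation}
If $P_n\to P$ weakly, then in the Hilbert--Schmidt norm
\begin{equation}\label{cont}
\|T_{P_n}-T_P\|_{HS}^2=\iint K^2\,d(P_n-P)\,d(P_n-P)\longrightarrow0 .
\end{equation}
In particular, for an independent sample $x_1,\dots,x_n$ from $P$ and a fixed $k$, the eigenvalue of index $k$ of the similarity matrix $(K(x_a,x_b)/n)$ tends to $\lambda_k$ almost surely. See \cite{KG} for much more.

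\subsection{Mixture distributions}

\begin{definition}[Gaussian mixture]
A \emph{Gaussian mixture} is the law $P$ of
\[
X=M+\Sigma^{1/2}Z,
\]
where $Z\sim N(0,I)$ is independent of the random pair $(M,\Sigma)$. We assume that $\EE\|M\|^2<\infty$ and that $cI\preceq\Sigma\preceq CI$ for some constants $0<c\le C$.
\end{definition}

Every finite mixture $\sum_g\pi_gP^g$ of non-degenerate components $P^g=N(\mu_g,\Sigma_g)$ is of this form. If $\Sigma\succeq\Sigma_0$ for a fixed matrix $\Sigma_0\succ0$, then the excess noise can be absorbed into $M$. Thus $P=\eta*N(0,\Sigma_0)$ for some distribution $\eta$.

\begin{definition}[Spectral weights]
For $k\ge1$ and a random variable $Y$, put
\[
\ell_k=\frac1k\sum_{i<k}\phi_i^2,\qquad \EE_kY=\EE[\ell_k(X)\,Y].
\]
\end{definition}

Since $\int\ell_k\,dP=1$, this is the expectation under a new probability measure. In a finite mixture it gives the $g$-th component the weight $w_g=\pi_g\int\ell_k\,dP^g$.

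\subsection{Gaussian components}
We measure a ratio $r>0$ of two eigenvalues by
\[
\Gamma(r)=r+\frac1r-2=\frac{(1-r)^2}{r}.
\]
The function $\Gamma$ decreases on $(0,1]$, and $\Gamma(r)=\Gamma(1/r)$. Let $q(\sigma)\in(0,1)$ be the solution of $\Gamma(q)=\omega^2/\sigma^2$, that is,
\[
q(\sigma)=\frac{\beta}{1+\beta+\sqrt{1+2\beta}},\qquad\beta=\frac{2\sigma^2}{\omega^2}.
\]

\begin{theorem}[\cite{Zhu}, \cite{Shi1}]\label{gauss}
Let $P^0=N(0,\Sigma_0)$ with $\Sigma_0=\diag(\sigma_a^2)$, and let $q_a=q(\sigma_a)$. The eigenvalues of $K_{P^0}$ are $\prod_a(1-q_a)q_a^{\alpha_a}$, where $\alpha$ runs over all multi-indices. The top eigenfunction is
\[
\psi(x)=\mathrm{const}\cdot\exp\Big(-\sum_a\frac{(1-q_a)x_a^2}{2\omega^2}\Big).
\]
The eigenfunction of index $\alpha$ is $\psi(x)\prod_ap_{a,\alpha_a}(x_a)$, where $p_{a,n}$ is a rescaled Hermite polynomial of degree $n$.
\end{theorem}

We write $\gamma_0>\gamma_1\ge\gamma_2\ge\dots$ for these eigenvalues in decreasing order. Thus $\gamma_1/\gamma_0=q(\max_a\sigma_a)$. A general $\Sigma_0$ is made diagonal by a rotation.

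\subsection{Totally positive matrices}
The next two facts are needed only in Section \ref{sec:line}. A minor of order $a$ is \emph{left-justified} if it uses the first $a$ columns.

\begin{theorem}[\cite{GK}]\label{gk}
Let all minors of a symmetric matrix be positive. Then its eigenvalues are simple. Its unit eigenvectors, ordered by decreasing eigenvalue and suitably signed, are the columns of an orthogonal matrix whose left-justified minors are all positive.
\end{theorem}

The hypothesis holds for $(K(x_a,x_b))$ whenever $x_1<\dots<x_n$ are real \cite{GK}.

\begin{theorem}[\cite{BK}, Theorem 1.2]\label{twist}
Let $O$ be an orthogonal matrix whose left-justified minors are all positive. Then, for each $a$, the left-justified minors of order $a$ of the matrix $((-1)^{i+j}O_{ji})_{i,j}$ are non-zero and have a common sign.
\end{theorem}

\section{Estimates on consecutive eigenvalues of a Gaussian mixture}\label{sec:main}

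\begin{mthm}
Let $P$ be a Gaussian mixture on $\RR^d$. For every $k\ge1$ and every unit vector $u$,
\begin{equation}\label{main}
\frac{(\lambda_{k-1}-\lambda_k)^2}{\lambda_{k-1}\lambda_k}\le\omega^2\,\EE_k\langle u,\Sigma^{-1}u\rangle .
\end{equation}
If equality holds, then $\Sigma^{-1}u$ and $\langle\Sigma^{-1}u,M\rangle$ are almost surely constant.
\end{mthm}

\begin{corollary}\label{cor}
Let $P$ be a Gaussian mixture on $\RR^d$.
\begin{enumerate}
\item[(a)] If $\Sigma\succeq\Sigma_0$, then $\lambda_k/\lambda_{k-1}\ge\gamma_1/\gamma_0$ for all $k\ge1$.
\item[(b)] If $\Sigma\succeq\sigma^2I$, then
\[
\lambda_k\ge q(\sigma)\,\lambda_{k-1}\qquad\text{for all }k\ge1 .
\]
Equality for one $k$ implies that $P=N(\mu,\sigma^2I)$ for some $\mu$. The constant $q(\sigma)$ is optimal for every $k$, $d$ and $\omega$.
\end{enumerate}
\end{corollary}

\begin{remark}
Mixing translates of a non-Gaussian distribution can widen a gap. As $L\to\infty$, the ratio $\lambda_1/\lambda_0$ tends to $1$ for $\frac12(\delta_0+\delta_L)$. For the mixture $\frac14(\delta_0+2\delta_L+\delta_{2L})$ of two of its translates, it tends to $\frac12$.
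\end{remark}

\begin{remark}
It matters that one direction $u$ serves all components in \eqref{main}. Mix $N(0,\diag(1,\varepsilon))$ and $N(0,\diag(\varepsilon,1))$ with equal weights, where $\varepsilon<1$, and let $\omega\to\infty$. Up to an operator of norm $O(\omega^{-4})$, the kernel is $K(x,0)(1+\langle x,z\rangle/\omega^2)K(0,z)$. Hence $\omega^2\lambda_1/\lambda_0$ tends to $1$ for each component, and to $(1+\varepsilon)/2$ for the mixture.
\end{remark}

The proof rests on two exact sum rules. They are counterparts, for the kernel operator, of the Thomas--Reiche--Kuhn rule and of the third-moment rule of quantum mechanics. Summing such a rule over $i<k$ and cancelling terms by antisymmetry is the standard route to universal bounds for differential operators; see \cite{HS}.

\begin{proof}[Proof of the main theorem]
Write $\partial$ for the derivative in the direction $u$, and put $x_u=\langle u,x\rangle$. Inside an expectation, $\phi_i$ means $\phi_i(X)$. Set
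\[
r_{ij}=\frac{\lambda_j}{\lambda_i},\qquad x_{ij}=\EE[X_u\phi_i\phi_j],\qquad t_{ij}=\Big(\frac1{r_{ij}}-r_{ij}\Big)x_{ij}^2 .
\]
For a square integrable random variable $Y$ and $f\in L^2_P$, Parseval's identity applied to $\EE[Y|X]$ gives
\begin{equation}\label{pars}
\begin{split}
\EE[Yf(X)]&=\sum_j\EE[Y\phi_j]\,\EE[f(X)\phi_j],\\
\EE Y^2&=\sum_j\EE[Y\phi_j]^2+\EE\Var(Y|X).
\end{split}
\end{equation}
All series below are linear combinations of such series, so they converge absolutely.

\step{Matrix elements.} Differentiation of $\phi_i=\lambda_i^{-1}K_P\phi_i$ gives
$\partial\phi_i=\lambda_i^{-1}K_P(x_u\phi_i)-x_u\phi_i$. Since $x_u\phi_i\in L^2_P$, it follows that
\begin{equation}\label{der}
\EE[\phi_j\,\partial\phi_i]=(r_{ij}-1)\,x_{ij}.
\end{equation}
Let $S=\langle u,\Sigma^{-1}(X-M)\rangle$, which is square integrable. Gaussian integration by parts, conditionally on $(M,\Sigma)$, gives
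\begin{equation}\label{stein}
\EE[Sf]=\EE[\partial f].
\end{equation}
Here $f=f(X,M,\Sigma)$ is smooth in $X$, the derivative acts on $X$, and $|f|+|\partial f|\le\mathrm{const}\cdot(1+\|X\|+\|M\|)$. With $f=\phi_i\phi_j$ and \eqref{der} we get
\begin{equation}\label{score}
\EE[S\phi_i\phi_j]=\Gamma(r_{ij})\,x_{ij}.
\end{equation}

\step{First sum rule.} Take $f=X_u\phi_i^2$ in \eqref{stein}:
\[
\EE[S\phi_i\cdot X_u\phi_i]=1+2\,\EE[X_u\phi_i\cdot\partial\phi_i].
\]
Expand both sides by \eqref{pars}, \eqref{der} and \eqref{score}. Since
\begin{equation}\label{alg}
\Gamma(r)-2(r-1)=\frac1r-r,
\end{equation}
the result is $\sum_jt_{ij}=1$.

\step{Second sum rule.} Take $f=S\phi_i^2$ in \eqref{stein}:
\[
\EE[(S\phi_i)^2]=\EE[\langle u,\Sigma^{-1}u\rangle\phi_i^2]+2\,\EE[S\phi_i\cdot\partial\phi_i].
\]
The left side equals $\sum_j\Gamma(r_{ij})^2x_{ij}^2+\EE[\phi_i^2\Var(S|X)]$. The last term equals $2\sum_j\Gamma(r_{ij})(r_{ij}-1)x_{ij}^2$. By \eqref{alg},
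\[
\sum_j\Gamma(r_{ij})\,t_{ij}=\EE\Big[\phi_i^2\big(\langle u,\Sigma^{-1}u\rangle-\Var(S|X)\big)\Big].
\]

\step{Summation.} Average both rules over $i<k$. The terms with $j<k$ cancel, because $t_{ij}$ is antisymmetric and $\Gamma(r_{ij})$ is symmetric. We are left with
\begin{align}
\frac1k\sum_{i<k\le j}t_{ij}&=1,\label{rule1}\\
\frac1k\sum_{i<k\le j}\Gamma(r_{ij})\,t_{ij}&=\EE_k\langle u,\Sigma^{-1}u\rangle-\EE_k\Var(S|X).\label{rule2}
\end{align}
For $i<k\le j$ we have $r_{ij}\le\lambda_k/\lambda_{k-1}\le1$. Hence $t_{ij}\ge0$ and $\Gamma(r_{ij})\ge\Gamma(\lambda_k/\lambda_{k-1})$. By \eqref{rule1}, the left side of \eqref{rule2} is at least $\Gamma(\lambda_k/\lambda_{k-1})$, which is the left side of \eqref{main}. This proves \eqref{main}.

\step{Equality.} Since $\ell_k>0$ almost everywhere, equality forces $\Var(S|X)=0$. So $S=s(X)$ almost surely, for some function $s$. Given $(M,\Sigma)$, the vector $X$ has a positive density. Therefore, for almost every $(M,\Sigma)$, the affine function $x\mapsto\langle\Sigma^{-1}u,x-M\rangle$ agrees with $s$ almost everywhere. Its coefficients are thus almost surely constant.
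\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a), use $\Sigma^{-1}\preceq\Sigma_0^{-1}$ and let $u$ be a top eigenvector of $\Sigma_0$. The inequality in (b) is a special case. If it is an equality, then both sides of \eqref{main} equal $\sigma^{-2}$ for every $u$. Hence $\Sigma$ and $M$ are constant, and $\Sigma=\sigma^2I$. For $k$ distant copies of $N(0,\sigma^2I)$ with equal weights, $\lambda_k/\lambda_{k-1}$ approaches $q(\sigma)$; see the Appendix.
\end{proof}

\section{Clustering near the extremal gap}\label{sec:clusters}

In this section $\Sigma=\sigma^2I$. For $0<r<1$ define
\[
F(r)=\frac{\big(\omega^2r-\sigma^2(1-r)^2\big)\big(\omega^2+2\sigma^2(1-r)\big)}{\omega^2(1-r^2)} .
\]
This function is negative for $r<q(\sigma)$, has a simple zero at $q(\sigma)$, and is positive afterwards. The inequality of Corollary \ref{cor}(b) thus says that $F(\lambda_k/\lambda_{k-1})\ge0$. We now replace the zero by the $k$-means cost of the means of the components.

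\begin{theorem}\label{stab}
Let $\Sigma=\sigma^2I$ and $\rho=\lambda_k/\lambda_{k-1}<1$. There are points $c_1,\dots,c_k\in\RR^d$ such that
\begin{equation}\label{kmeans}
\EE_k\min_a\|M-c_a\|^2\le C_d\,F(\rho),
\end{equation}
where $C_1=1$ and $C_d=2d$ for $d\ge2$. Moreover,
\begin{equation}\label{mmse}
\EE_k\big\|M-\EE[M|X]\big\|^2\le d\,F(\rho).
\end{equation}
For every $k$, $d$ and $\rho_0\in[q(\sigma),1)$ there is a sequence of such mixtures along which $\rho\to\rho_0$ and the least value of the left side of \eqref{kmeans} has lower limit at least $dF(\rho_0)$.
\end{theorem}

\begin{remark}
So \eqref{kmeans} is optimal on the line, for every index and every ratio, and it is optimal up to a factor $2$ in higher dimensions. When $\rho$ is close to $q(\sigma)$, the means gather at $k$ points, which need not be distinct, and by \eqref{mmse} an observation nearly determines its own mean. The weight $\ell_k$ cannot be dropped, since a sufficiently diffuse part of $P$ is invisible at the top of the spectrum.
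\end{remark}

The quantity $\Omega_u$ below is modelled on the spread of Wannier functions \cite{MV}, which for electrons is bounded by the energy gap through a sum rule \cite{SWM}. The choice of centers on the line follows \cite{Kiv}. In higher dimensions we sample them from a determinantal process; \eqref{hole} can also be read off from the coupling in \cite{MO}.

\begin{proof}
\textbf{The spread.} Keep the notation of Section \ref{sec:main}. Now $M_u=X_u-\sigma^2S$. With $\theta(r)=1-\sigma^2\Gamma(r)$, equation \eqref{score} gives
\[
m_{ij}:=\EE[M_u\phi_i\phi_j]=\theta(r_{ij})\,x_{ij}.
\]
Define $\Omega_u$ by the first equality below; the second one follows from \eqref{pars}:
\begin{equation}\label{omega}
\Omega_u=\EE_kM_u^2-\frac1k\sum_{i,j<k}m_{ij}^2
=\EE_k\Var(M_u|X)+\frac1k\sum_{i<k\le j}m_{ij}^2 .
\end{equation}
By \eqref{rule1} and \eqref{rule2},
\[
\EE_k\Var(M_u|X)=\sigma^4\,\EE_k\Var(S|X)=\frac1k\sum_{i<k\le j}\sigma^2\theta(r_{ij})\,t_{ij}.
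\]
Expanding the products shows that
\begin{equation}\label{Ftheta}
F(r)=\sigma^2\theta(r)+\frac{r}{1-r^2}\,\theta(r)^2 .
\end{equation}
Therefore $\Omega_u=\frac1k\sum_{i<k\le j}F(r_{ij})\,t_{ij}$.

On $[q(\sigma),1)$ the function $\theta$ is non-negative and increasing, and by \eqref{Ftheta} so is $F$. Since $F<0$ below $q(\sigma)$, and $\rho\ge q(\sigma)$, we have $F(r)\le F(\rho)$ for all $r\le\rho$. By \eqref{rule1},
\begin{equation}\label{spread}
\Omega_u\le F(\rho).
\end{equation}
Summing over an orthonormal basis of directions and using \eqref{omega}, we obtain \eqref{mmse}.

\step{Centers on the line.} Let $c_1,\dots,c_k$ be the eigenvalues of the symmetric matrix $(m_{ij})_{i,j<k}$. Let $\chi_1,\dots,\chi_k$ be the corresponding orthonormal basis of the span of $\phi_0,\dots,\phi_{k-1}$. Then $\sum_a\chi_a^2=k\ell_k$ and $\EE[M\chi_a^2]=c_a$. Hence
\[
\EE_k\min_a(M-c_a)^2\le\frac1k\sum_a\EE[(M-c_a)^2\chi_a^2]=\EE_kM^2-\frac1k\sum_ac_a^2 .
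\]
The right side is $\Omega_u$, and \eqref{spread} applies.

\step{Centers in $\RR^d$.} Let $\Lambda$ be the law of $(X,M)$. For $\xi=(x,m)$ put
\[
\Phi(\xi)=(\phi_i(x))_{i<k}\in\RR^k,\qquad\Pi(\xi,\xi')=\langle\Phi(\xi),\Phi(\xi')\rangle .
\]
Draw $\xi_1,\dots,\xi_k$ with the joint density $\frac1{k!}\det(\Phi(\xi_1),\dots,\Phi(\xi_k))^2$ with respect to $\Lambda^{\otimes k}$, and let $c_a$ be the $m$-coordinate of $\xi_a$. By the integral Cauchy--Binet formula, all the $\xi_a$ fall in a set $B$ with probability $\det\int_B\Phi\Phi^T\,d\Lambda$. The matrix here lies between $0$ and $I$. Its determinant is therefore at most its least eigenvalue, and so at most its Rayleigh quotient at any vector $\Phi(\xi)$. That is,
\begin{equation}\label{hole}
\Pi(\xi,\xi)\,\Pr(\xi_1,\dots,\xi_k\in B)\le\int_B\Pi(\xi,\xi')^2\,d\Lambda(\xi').
\end{equation}
Take $B=\{\xi':\|m'-m\|^2>s\}$, and integrate over $s>0$ and then over $\xi$. Since $\Pi(\xi,\xi)=k\ell_k(x)$, the left side of \eqref{kmeans}, averaged over the draw, is at most
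\[
\frac1k\iint\|m-m'\|^2\,\Pi(\xi,\xi')^2\,d\Lambda(\xi)\,d\Lambda(\xi')=2\sum_u\Omega_u\le2dF(\rho).
\]
Here $u$ runs over an orthonormal basis, and the equality is obtained by expanding $\|m-m'\|^2$. Some draw thus satisfies \eqref{kmeans}. The extremal sequences are constructed in the Appendix.
\end{proof}

\section{Estimates relative to the top eigenvalue}\label{sec:top}

Iteration of Corollary \ref{cor}(b) gives $\lambda_k\ge q(\sigma)^k\lambda_0$. On the line this is optimal, but in $\RR^d$ it ignores the multiplicities in Theorem \ref{gauss}. A different argument recovers them.

\begin{theorem}\label{top}
Let $P$ be a Gaussian mixture on $\RR^d$ with $\Sigma\succeq\Sigma_0$. Then
\[
\frac{\lambda_k}{\lambda_0}\ge\frac{\gamma_k}{\gamma_0}\qquad\text{for all }k .
\]
In particular, if $\Sigma\succeq\sigma^2I$, then for every $n$ at least $\binom{n+d}{d}$ eigenvalues are not smaller than $q(\sigma)^n\lambda_0$.
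\end{theorem}

The statement resembles Milman's comparison for diffusion operators \cite{Mil}, which uses a contracting transport map. We use instead the top eigenfunction multiplied by polynomials, together with an identity of Newman and Shapiro \cite{NS}.

\begin{proof}
Let $\Sigma_0$ be diagonal and write $P=\eta*N(0,\Sigma_0)$. By \eqref{cont} we may assume that $\eta$ has compact support, so that $P$ has all moments. Put $V=\diag(q_a/(1-q_a))$. The equations $\Gamma(q_a)=\sigma_a^{-2}$ mean that
\begin{equation}\label{ricc}
V^{-1}=(I+V)^{-1}+\Sigma_0^{-1}.
\end{equation}
By Theorem \ref{gauss}, the measure $\psi P^0$ is a multiple of $N(0,V)$.

\step{The top eigenfunction.} Let $\cC$ be the cone of measures $\eta'*N(0,V)$, where $\eta'$ is finite and non-negative. It contains $P$, because $V\preceq\Sigma_0$. It is closed in total variation, by L\'evy's continuity theorem.

Suppose that $f\in L^2_P$ and $fP\in\cC$. Then $K_Pf$ is a positive superposition of Gaussian functions with covariance $I+V$. By \eqref{ricc}, the product of such a Gaussian with one of covariance $\Sigma_0$ has covariance $V$. So $(K_Pf)P\in\cC$.

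The functions $\lambda_0^{-n}K_P^n1$ converge in $L^2_P$ to the projection of $1$ on the top eigenspace. This projection is not zero, since the eigenspace contains $|\phi_0|$. After normalization we obtain a top eigenfunction $\phi>0$ with $\|\phi\|_P=1$ and $\phi P\in\cC$.

\step{A measure on pairs.} Define the symmetric probability measure
\[
dJ(y,z)=\lambda_0^{-1}K(y,z)\,\phi(y)\phi(z)\,dP(y)\,dP(z),
\]
and define $J^0$ in the same way from $P^0$, $\psi$ and $\gamma_0$. Let $n_V$ be the density of $N(0,V)$. Since $\phi P\in\cC$, the measure $J$ is a superposition, symmetric in $b$ and $b'$, of the densities
\[
K(y,z)\,n_V(y-b)\,n_V(z-b').
\]
Each of them is a Gaussian function on $\RR^{2d}$ with the same quadratic part as the density of $J^0$. Hence $J$ is the average of the translates of $J^0$ by a random vector $(h,h')$. By symmetry, $h$ and $h'$ have the same law. They have all moments, because $J$ does.

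For polynomials $Q$ and $R$ put
\[
B_{Q,R}(y,z)=\sum_\alpha\frac{\partial^\alpha Q(y)\,\partial^\alpha R(z)}{\alpha!}.
\]
Then $Q\phi\in H$, and
\begin{equation}\label{ns}
\lambda_0\langle Q\phi,R\phi\rangle_H=\int B_{Q,R}\,dJ,\qquad\|Q\phi\|_P^2=\int Q(y)^2\,dJ .
\end{equation}
The first formula is the Newman--Shapiro identity, which we verify in the Appendix. The second holds because the marginals of $J$ are $\phi^2P$. Both formulas apply also to $\gamma_0$, $\psi$, $P^0$ and $J^0$.

\step{Test functions.} Let $W$ be the span of the monomials $x^\alpha$ with $\prod_aq_a^{\alpha_a}\ge\gamma_k/\gamma_0$. Then $\dim W\ge k+1$. Lowering an entry of $\alpha$ preserves the condition. So $W$ is invariant under the translations $Q\mapsto Q_h=Q(\cdot+h)$, and $W\psi$ is spanned by eigenfunctions of $K_{P^0}$ with eigenvalues at least $\gamma_k$. For $Q\in W$, by \eqref{ns}, the Cauchy--Schwarz inequality and \eqref{minmax},
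\begin{align*}
\lambda_0\|Q\phi\|_H^2&=\EE\int B_{Q_h,Q_{h'}}\,dJ^0=\gamma_0\,\EE\langle Q_h\psi,Q_{h'}\psi\rangle_H\\
&\le\gamma_0\,\EE\|Q_h\psi\|_H^2\le\frac{\gamma_0}{\gamma_k}\,\EE\|Q_h\psi\|_{P^0}^2=\frac{\gamma_0}{\gamma_k}\,\|Q\phi\|_P^2 .
\end{align*}
Since $\dim W\phi\ge k+1$, the theorem follows from \eqref{minmax}.
\end{proof}

\section{Two-sided estimates in $\RR$}\label{sec:line}

On the line, each gap is exactly an average of the second derivative of $-\log p$, where $p$ is the density. This holds whether or not $P$ is a mixture.

\begin{theorem}\label{line}
Let $P$ be a distribution on $\RR$ with a finite second moment and density $e^{-U}$, where $U\in C^2$ and $U''$ is bounded. For every $k\ge1$ there is a probability density $v_k$ such that
\[
\frac{(\lambda_{k-1}-\lambda_k)^2}{\lambda_{k-1}\lambda_k}=\omega^2\int U''(s)\,v_k(s)\,ds .
\]
\end{theorem}

\begin{corollary}\label{two}
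Let $P$ be a univariate Gaussian mixture whose components have variance $\sigma^2$ and whose means lie in an interval of length $\Delta<2\sigma$. Then, for all weights and all $k\ge1$,
\[
q(\sigma)\le\frac{\lambda_k}{\lambda_{k-1}}\le q\bigg(\frac{\sigma}{\sqrt{1-\Delta^2/(4\sigma^2)}}\bigg).
\]
\end{corollary}

The first step of the proof corresponds to the fact, due to Krein and Adler, that the Wronskian of two consecutive Sturm--Liouville eigenfunctions keeps its sign.

\begin{proof}[Proof of Theorem \ref{line} and Corollary \ref{two}]
\textbf{A sign property.} We claim that the eigenfunctions can be chosen so that
\[
v(s):=\int_{(s,\infty)}\phi_{k-1}\phi_k\,dP\ge0\qquad\text{for all }s .
\]
First replace $P$ by $\sum_{b=1}^np_b\delta_{x_b}$, where $n>k$, $x_1<\dots<x_n$ and $p_b>0$. All minors of the matrix $(\sqrt{p_ap_b}\,K(x_a,x_b))$ are positive. Theorem \ref{gk} provides an orthogonal matrix $O$ with entries $O_{b,i+1}=\sqrt{p_b}\,\phi_i(x_b)$.

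Fix $a$, and let $A$ consist of the first $a$ columns of $((-1)^{i+j}O_{ji})$. Then $A^TA=I$, and by Theorem \ref{twist} the maximal minors of $A$ have a common sign. Let $A(\varepsilon)$ be obtained from $A$ by adding $\varepsilon$ times row $k+1$ to row $k$. Since these rows are adjacent, each maximal minor either stays the same or gains $\varepsilon$ times another maximal minor. By the Cauchy--Binet formula,
\[
0\le\frac{d}{d\varepsilon}\det\big(A^TA(\varepsilon)\big)\Big|_{\varepsilon=0}
=\sum_{b\le a}A_{kb}A_{k+1,b}=-\sum_{b\le a}O_{bk}O_{b,k+1}.
\]
By orthogonality the right side is $v(x_a)$. This proves the claim in the discrete case.

Now let discrete measures $P_n$ of this kind converge weakly to $P$. Let $e_i^n$, $i\le k$, be the eigenfunctions just chosen, normalized in $H$. By \eqref{cont}, the eigenvalues converge and $T_Pe_i^n-\lambda_ie_i^n\to0$. The operator $T_P$ is compact and $\lambda_i>0$. So, along a subsequence, the $e_i^n$ converge in $H$, hence uniformly, to orthonormal eigenvectors of $T_P$. As $P$ has no atoms, the claim passes to the limit.

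\step{The formula.} We have $\int\phi_{k-1}\phi_k\,dP=0$, and $P$ has a finite first moment. By Fubini's theorem, $v$ is integrable and
\[
\int f\,\phi_{k-1}\phi_k\,dP=\int f'(s)\,v(s)\,ds
\]
for every Lipschitz function $f$. Also $\int v>0$, because $v'=-\phi_{k-1}\phi_ke^{-U}$ is not identically zero. The proof of \eqref{der} did not use the mixture structure. An integration by parts therefore gives
\[
\int U'\phi_{k-1}\phi_k\,dP=\int(\phi_{k-1}\phi_k)'\,dP=\Gamma\Big(\frac{\lambda_k}{\lambda_{k-1}}\Big)\int x\,\phi_{k-1}\phi_k\,dP .
\]
That is, $\int U''v=\Gamma(\lambda_k/\lambda_{k-1})\int v$. The theorem follows with $v_k=v/\int v$.

For the mixture in the corollary, differentiation of the density gives
\[
U''(x)=\sigma^{-2}-\sigma^{-4}\Var(M|X=x).
\]
The conditional variance lies between $0$ and $\Delta^2/4$, which yields both bounds.
\end{proof}

\section{Examples of the main theorem}

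Let $d=1$ and $\sigma=\omega=1$, as in the numerical example of \cite{GPR}. Then $q=(3-\sqrt5)/2=0.3819\dots$, and no choice of weights and means brings any ratio $\lambda_k/\lambda_{k-1}$ below this number. The values $0.62$ and $0.22$ reported there for a sample of $50$ points have a slightly smaller ratio. By \eqref{cont}, this cannot persist as the sample grows.

If some ratio $\lambda_k/\lambda_{k-1}$ is at most $0.39$, then Theorem \ref{stab} gives $k$ centers with $\EE_k\min_a(M-c_a)^2<0.047$, however large $k$ is. If the means lie in an interval of length $1$, then Corollary \ref{two} places every ratio between $0.381$ and $0.432$.

The symmetric mixture $\frac12N(-\mu,\sigma^2)+\frac12N(\mu,\sigma^2)$ also occurs in statistical mechanics. Let $p$ be its density, and take $\sigma^{-2}=\tanh(\kappa/2)$ and $\omega^2=2\sinh\kappa$, so that $q(\sigma)=e^{-\kappa}$. Then $\sqrt{p(x)}K(x,z)\sqrt{p(z)}$ is a multiple of Kac's transfer kernel for the ferromagnetic Ising chain with interaction proportional to $e^{-\kappa|i-j|}$; see \cite[formula (8)]{HM}. For $\mu\ne0$, Corollary \ref{cor} shows that all ratios of consecutive eigenvalues of that operator exceed $e^{-\kappa}$.

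\section{Conclusions and further work}

The covariances of the components limit every spectral gap of a Gaussian mixture. For spherical components of standard deviation at least $\sigma$, and in the limit of a large sample, the iteration of \cite{GPR} cannot separate one eigendirection from the next faster than $q(\sigma)^t$. Conversely, a ratio $\rho<1$ anywhere in the spectrum of a finite univariate mixture proves that some component has variance at most $\omega^2\rho/(1-\rho)^2$.

Two questions are left open. We do not know whether $2d$ can be replaced by $d$ in \eqref{kmeans}. Nor do we know whether $\lambda_{j+k}/\lambda_j\ge\gamma_k/\gamma_0$ for all $j$ and $k$ when $\Sigma\succeq\Sigma_0$. Our results prove this inequality when $k=1$, when $j=0$, and when $d=1$.

\section{Appendix}

\noindent\textbf{Calculating the extremal mixtures.} Let $\omega=1$ and fix $\rho_0\in[q(\sigma),1)$. Put
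\[
\tau^2=\frac{\rho_0}{(1-\rho_0)^2}-\sigma^2\ge0,\qquad b=\frac1{2(1-\rho_0)} .
\]
Let $M^0\sim N(0,\tau^2I)$, and let $P^0$ be the law of $X^0=M^0+\sigma Z$. By Theorem \ref{gauss}, $\gamma_1/\gamma_0=\rho_0$ and $\psi^2$ is proportional to $e^{-\|x\|^2/2b}$. Under the weight $\psi(X^0)^2$, the vector $M^0$ is a centered Gaussian whose coordinates have variance
\[
\frac{\tau^2(\sigma^2+b)}{\tau^2+\sigma^2+b}
=\tau^2\,\frac{(1-\rho_0)\big(1+2\sigma^2(1-\rho_0)\big)}{1+\rho_0}=F(\rho_0).
\]

Now let $M=M^0+Lge$, where $e$ is a unit vector and $g$ is an independent uniform element of $\{1,\dots,k\}$. Consider the kernel $K(x+Lge,x'+Lg'e)$ on the $L^2$ space of the pair $(X^0,g)$. Its operator has the non-zero eigenvalues $\lambda_i$, with eigenfunctions $\phi_i(x+Lge)$. As $L\to\infty$, it converges in the Hilbert--Schmidt norm to the direct sum of $k$ copies of $k^{-1}K_{P^0}$. Hence $\lambda_k/\lambda_{k-1}\to\rho_0$. The case $\rho_0=q(\sigma)$ proves the optimality in Corollary \ref{cor}.

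Since $\rho_0<1$, the projections on the $k$ leading eigenfunctions converge as well, and so $\ell_k(X)\to\psi(X^0)^2$ in $L^1$. The law of $(M^0,g)$ under $\EE_k$ thus converges in total variation to the product of $N(0,F(\rho_0)I)$ and the uniform law.

Take centers for which the left side of \eqref{kmeans} stays bounded as $L\to\infty$. Each of the $k$ points $Lge$ then has a center within a bounded distance, and this accounts for all $k$ centers. For fixed $R$ and large $L$, that center is the nearest one to $M$ on the event $\|M^0\|\le R$. Letting first $L$ and then $R$ tend to infinity, we find that the lower limit of the cost is at least $dF(\rho_0)$.

\step{Calculating $\langle Q\phi,R\phi\rangle_H$.} For $a,b\in\RR^d$ we have
$e^{\langle a,\cdot\rangle}K_y=e^{\langle a,y\rangle+\|a\|^2/2}K_{y+a}$. Therefore
\[
\big\langle e^{\langle a,\cdot\rangle}K_y,\,e^{\langle b,\cdot\rangle}K_z\big\rangle_H
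=K(y,z)\,e^{\langle a,z\rangle+\langle b,y\rangle}\sum_\alpha\frac{a^\alpha b^\alpha}{\alpha!}.
\]
The map $y\mapsto K_y\in H$ is smooth. Applying $Q(\partial_a)R(\partial_b)$ at $a=b=0$, we see that $QK_y\in H$ and
\[
\langle QK_y,RK_z\rangle_H=K(y,z)\,B_{Q,R}(z,y).
\]
In particular, $\|QK_y\|_H$ grows at most polynomially in $y$. Since $P$ has all moments, the integral
\[
Q\phi=\lambda_0^{-1}\int QK_y\,\phi(y)\,dP(y)
\]
converges in $H$. Taking the inner product of two such integrals and using the symmetry of $J$ gives the first formula in \eqref{ns}.

\end{document}
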